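\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Result}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}_c}
\newcommand{\Hh}{\mathcal{H}_h}
\newcommand{\Perr}{P_{\mathrm{error}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Distribution-Free Guarantees on Dynamical System\\ Distinguishability, with the Optimal Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The response of a large language model (LLM) can be classified by asking which of two linear dynamical systems (DSs) better predicts its token embeddings. Akrout and Wilson gave an error bound for this task that is exponential in the sequence length $L$. Their bound requires stable systems, Gaussian noise and a sign condition on the noise mean, and its exponent contains an unspecified constant. We remove the three conditions and determine the best exponent that can be guaranteed for all noise densities. It is an \emph{intrinsic discriminability} $E^\star$, given by a convex--concave log-determinant problem involving only the two operators. The likelihood-ratio score obeys a finite-sample bound with this exponent under any noise densities, with no moment condition, and no classifier can guarantee a larger exponent even over Gaussian noise. Gaussian noise is therefore the hardest case. We also show that a score based on empirical mutual information attains the same exponent asymptotically without knowing the noise. For explosive systems, both guarantees hold with every exponent below $E^\star$. A change of score is necessary, because squared residuals have only polynomially small error under heavy tails.
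\end{abstract}

\section{Introduction}
Deciding which of two dynamical models produced an observed trajectory is a basic task in fault detection and system identification. It has recently been used to flag hallucinated and unsafe LLM responses \cite{WA,AKW}. One linear Koopman model is fitted to the token embeddings of each class, and a new response is assigned to the model with the smaller squared prediction residuals.

Akrout and Wilson \cite{AW} cast this method as a test between two stable linear DSs with Gaussian noise. Their main theorem \cite[Result 2]{AW} asserts that the error decays exponentially with the number of tokens, and they propose heavy-tailed noise as a direction for future work. The noise in this model contains the error of the Koopman approximation, so one would like to assume as little as possible about it. This leads to three questions:
\begin{enumerate}[leftmargin=*]
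\item[$i)$] \textit{Does the existing guarantee survive heavy tails?} A single large residual can dominate a sum of squares.
\item[$ii)$] \textit{What do the dynamics guarantee on their own?} Is there an error exponent that holds for every noise density, and what is the largest one?
\item[$iii)$] \textit{Must the noise be known?} Fitting the models produces two operators, and no noise densities.
\end{enumerate}

Our contributions answer these questions in turn:
\begin{itemize}[leftmargin=*]
\item \textbf{Result~\ref{res:squared} (Limitation of squared residuals):} Under Student noise, the error of the squared-residual classifier is at least polynomial in $1/L$, whatever the threshold.
\item \textbf{Result~\ref{res:main} (Distribution-free dynamical separability):} For arbitrary operators, noise densities and initial states, we bound the error of the likelihood-ratio score at every length $L$. The noise enters only through a prefactor. A matching lower bound identifies the optimal worst-case exponent $E^\star$, and shows that $(1/E^\star)\log(1/\epsilon)$ tokens are asymptotically necessary and sufficient for error $\epsilon$ in the worst case.
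\item \textbf{Result~\ref{res:universal} (Separability under unknown noise):} A classifier built from the two operators alone attains the same exponents for all noise densities simultaneously.
\end{itemize}

\textit{Notation}: We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{x}_U^2=x^\top Ux$, $\norm{\cdot}_1$ for the $L^1$ norm and $\rho(\cdot)$ for the spectral radius. The average of a function over $\omega\in[0,2\pi]$ is $\avg{\cdot}$. Throughout, $N=L-1$ is the number of transitions and $t=1-s$. Logarithms are natural.

\section{Prior work}
\textbf{Distinguishability of Gaussian systems.} Error exponents for a specified pair of stationary Gaussian processes are classical \cite{Schweppe,BGR} and follow Chernoff's method \cite{Chernoff}. The function $\mathcal C_s$ in (\ref{eq:C}) is this classical rate. Finite-sample bounds for selecting a possibly unstable linear system from a finite set are given in \cite{CI,CJI}. Both papers assume Gaussian noise, and their upper and lower bounds do not share a leading constant. Heavy-tailed noise has been studied for the different task of estimating the operator \cite{YS}.

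The closest work is \cite{AW}. As printed, its exponent is proportional to $(L-1)(\mu_L-\eta)^2$, where the mean score $\mu_L$ grows like $\sqrt L$. At $\eta=0$ this would give error $e^{-cL^2}$, which is impossible because the Kullback--Leibler divergence between the trajectory laws is $\mathcal O(L)$. We compare with the $e^{-cL}$ statement that its authors describe in their text.

\textbf{Least favourable and unknown noise.} Against alternatives at distance $L^{-1/2}$, Hallin \cite{Hallin} extended the Chernoff--Savage theorem \cite{CS} to ARMA models: normal-score rank tests do at least as well as Gaussian procedures under every regular noise density. Results~\ref{res:main} and~\ref{res:universal} can be viewed as a large-deviation counterpart for a fixed pair of systems. Comparing linear models through the entropy or compressibility of their residuals goes back at least to Donoho \cite{Donoho} and Merhav and Ziv \cite{MZ}. Tests based on empirical information quantities come from Hoeffding \cite{Hoeffding} and the method of types \cite{CK}. To our knowledge, the worst-case exponent over all noise densities had not been determined, even for scalar systems.

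\textbf{Brascamp--Lieb inequalities.} Our main tool is Lieb's theorem on Gaussian maximizers \cite{BL,Lieb}. Klein, Landau and Shucker \cite{KLS} combined the Brascamp--Lieb inequality with Szeg\H{o}'s theorem to prove decoupling inequalities for Gaussian processes. Geodesic convexity of the Gaussian Brascamp--Lieb objective is also known \cite{SVY}. We use these ideas to control the overlap of two non-Gaussian trajectory laws.

\section{Problem setup and outline}
\subsection{Prediction residuals for classification}
As in \cite{AW}, a response is a sequence of lifted embeddings $z_1,\dots,z_L\in\R^n$, and a coordinate projection $P$ extracts the unlifted observables. The correct and hallucinated classes have known operators $A_c,A_h\in\R^{n\times n}$, with difference $\Delta=A_c-A_h$. The residuals are
\[
r_{i,k}=z_{k+1}-A_iz_k,\qquad i\in\{c,h\},\quad 1\le k\le N.
\]
The squared-residual classifier declares a hallucination when $\Delta\mathcal E<\eta$, where
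\[
\Delta\mathcal E=\sqrt{S_h}-\sqrt{S_c},\qquad S_i=\sum_{k=1}^N\norm{Pr_{i,k}}^2 .
\]

\subsection{Hypothesis testing with arbitrary noise}
The two hypotheses are
\begin{equation}
\mathcal H_i:\quad z_{k+1}=A_iz_k+\xi_k,\qquad \xi_k\sim f_i,\qquad i\in\{c,h\}.
\end{equation}
The error $\Perr$ of a classifier is the average of its two misclassification probabilities.

\begin{assumption}[Distinct dynamics]\label{ass:dyn}
$A_c\neq A_h$.
\end{assumption}
\begin{assumption}[Continuous noise]\label{ass:noise}
Under $\mathcal H_i$, the vectors $\xi_k$ are i.i.d.\ with a Lebesgue density $f_i$ on $\R^n$, and are independent of $z_1$.
\end{assumption}

The law of $z_1$ is arbitrary and may depend on the hypothesis. These assumptions cover the setting of \cite[Result 2]{AW}. That result also requires $\rho(A_i)<1$, Gaussian $f_i$, and $\delta^2+\beta_c>0$. Here $\delta^2=\E\norm{P\Delta z_k}^2$ and $\beta_c=2(P\E\xi_k)^\top P\Delta\E z_k$ are computed in the stationary regime of $\Hc$.

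Some continuity of the noise is needed for a distribution-free exponent. If $z_1=0$ and $\xi_k=0$ with probability $1-p$ under both hypotheses, then every classifier has $\Perr\ge\frac12(1-p)^N$, and $p$ may be arbitrarily small.

\subsection{Outline}
Section~\ref{sec:disc} defines $E^\star$. Section~\ref{sec:squared} shows that squared residuals cannot attain it. Section~\ref{sec:main} proves that it is the optimal exponent when the noise is known. The estimate behind that result is uniform in the density of the competing model, and Section~\ref{sec:universal} uses this uniformity to handle unknown noise.

\section{The Intrinsic Discriminability}\label{sec:disc}
We first discard the directions in which the state never separates the two predictions. The subspace $\mathcal N=\bigcap_{j=0}^{n-1}\ker(\Delta A_c^j)$ is the largest common invariant subspace on which $A_c$ and $A_h$ agree. Let $q=n-\dim\mathcal N\ge1$, and let $\Pi\in\R^{q\times n}$ have orthonormal rows and kernel $\mathcal N$. For a generic pair one can take $\Pi=I$. Put
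\[
x_k=\Pi z_k,\qquad F_i=\Pi A_i\Pi^\top,\qquad D=\Delta\Pi^\top .
\]
Then $\Pi A_i=F_i\Pi$ and $\Delta=D\Pi$, so every trajectory satisfies
\begin{equation}\label{eq:reduced}
x_{k+1}=F_ix_k+\Pi r_{i,k}\quad(i=c,h),\qquad r_{h,k}=r_{c,k}+Dx_k .
\end{equation}
Moreover,
\begin{equation}\label{eq:obs}
x\mapsto(Dx,DF_cx,\dots,DF_c^{n-1}x)\quad\text{is injective.}
\end{equation}

\begin{definition}[Intrinsic discriminability]
Let $W_i(\omega)=I-e^{\mathrm i\omega}F_i$. For $s\in[0,1]$ and real positive definite $q\times q$ matrices $U,V$, set $\Phi_s=sW_c^*UW_c+tW_h^*VW_h$ and
\begin{equation}\label{eq:C}
\mathcal C_s(U,V)=\tfrac12\avg{\log\det\Phi_s}-\tfrac s2\log\det U-\tfrac t2\log\det V .
\end{equation}
The \emph{intrinsic discriminability} of the pair $(A_c,A_h)$ is
\begin{equation}
E^\star=\sup_{0<s<1}E_s,\qquad\text{where}\quad E_s=\inf_{U,V\succ0}\mathcal C_s(U,V).
\end{equation}
\end{definition}

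The matrices $U$ and $V$ play the role of Gaussian noise precisions chosen by an adversary. Unlike $\delta^2$, the quantity $E^\star$ is symmetric in the two systems and needs no stationary distribution. It is also unchanged by an invertible linear change of embedding, $A_i\mapsto GA_iG^{-1}$, since such a change can be absorbed into $U$ and $V$.

\begin{proposition}[Properties of $E^\star$]\label{prop:E}
Let Assumption~\ref{ass:dyn} hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\mathcal C_s(U,V)$ is nonnegative, continuous and concave in $s\in[0,1]$, and geodesically convex in $(U,V)$. We have $E^\star=\inf_{U,V}\max_s\mathcal C_s(U,V)<\infty$. If $\rho(F_c),\rho(F_h)\le1$, then $E^\star=E_{s^\star}$ for some $s^\star\in(0,1)$.
\item $E^\star=0$ if and only if $\rho(F_c),\rho(F_h)\le1$ and, in some common basis, $F_c$ and $F_h$ are block upper triangular with identical diagonal blocks. In particular, $E^\star>0$ whenever $A_c$ and $A_h$ have different spectra.
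\item For scalar systems $A_c=a$ and $A_h=b$ with $|a|,|b|<1$,
\begin{equation}\label{eq:scalar}
E^\star=\frac12\log\left(1+\frac{(a-b)^2}{4-(a+b)^2}\right).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

The scalar case shows how $E^\star$ relates to $\delta^2$. With centred noise of variance $\sigma^2$ we have $\delta^2/\sigma^2=(a-b)^2/(1-a^2)$, so $E^\star\sim\delta^2/(8\sigma^2)$ as $b\to a$. As $a\to1$ with $b$ fixed, however, $\delta^2$ diverges and $E^\star$ stays bounded.

\section{Sub-optimality of squared residuals}\label{sec:squared}
The guarantee of \cite{AW} cannot be extended to heavy tails while keeping the score $\Delta\mathcal E$.

\begin{theorem}[Limitation of squared residuals]\label{res:squared}
Let $\rho(A_c),\rho(A_h)<1$, $P\Delta\ne0$ and $z_1=0$. Let $f_c=f_h$ be the spherical Student density with $\nu>2$ degrees of freedom. There is $c>0$ such that, for all $L\ge3$ and $\eta\in\R$,
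\[
\Prob(\Delta\mathcal E<\eta\mid\Hc)+\Prob(\Delta\mathcal E\ge\eta\mid\Hh)\ge cL^{-\nu}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

This is the familiar effect of one large jump, and no finite number of moments prevents it. The next section shows that the loss is caused entirely by the score.

\section{Exponential Separability under Arbitrary Noise}\label{sec:main}
We now measure each residual by its log-density, and declare a hallucination when $\Delta\mathcal L<\eta$, where
\[
\Delta\mathcal L=\sum_{k=1}^N\big[\log f_c(r_{c,k})-\log f_h(r_{h,k})\big].
\]
This is the log-likelihood ratio given $z_1$. The noise will enter our bound through a single number.

\begin{definition}[Roughness]
For a density $f$ on $\R^n$ and $\tau\in(0,1)$, let $\Omega_\tau(f)$ be the infimum of $MR^n$ over all $M,R>0$ and $\mu\in\R^n$ such that
\[
\Prob_{\xi\sim f}\big(\norm{\xi-\mu}\le R,\ f(\xi)\le M\big)\ge1-\tau .
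\]
\end{definition}

The roughness is finite for every density and is invariant under translations and dilations. It ignores a fraction $\tau$ of the mass, so it places no restriction on the tails.

\begin{theorem}[Distribution-free dynamical separability]\label{res:main}
Let Assumptions~\ref{ass:dyn} and~\ref{ass:noise} hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For each $s\in(0,1)$ there are $C<\infty$ and $\tau\in(0,1)$, depending only on $(A_c,A_h,s)$, such that for all $f_c,f_h$, all initial laws, all $L\ge2$ and all $\eta\in\R$,
\begin{equation}\label{eq:main}
\begin{aligned}
\Prob(\Delta\mathcal L<\eta\mid\Hc)&\le C\,\Omega\,e^{-(L-1)E_s}\,e^{(1-s)\eta},\\
\Prob(\Delta\mathcal L\ge\eta\mid\Hh)&\le C\,\Omega\,e^{-(L-1)E_s}\,e^{-s\eta},
\end{aligned}
\end{equation}
where $\Omega=\min\{\Omega_\tau(f_c),\Omega_\tau(f_h)\}$. In particular, if $\rho(A_c),\rho(A_h)\le1$, then $\eta=0$ and $s=s^\star$ give
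\[
\Perr\le C\,\Omega\,e^{-(L-1)E^\star}.
\]
\item The bounds (\ref{eq:main}) also hold with $C\Omega e^{-(L-1)E_s}$ replaced by $\vartheta^{\lfloor(L-1)/2\rfloor}$, for some $\vartheta=\vartheta(\Delta,f_c,s)\in(0,1)$. Hence the error decays exponentially even if $E^\star=0$.
\item For every $E>E^\star$ there are centred Gaussian densities $f_c,f_h$ such that, when $z_1=0$, every classifier satisfies
\begin{equation}\label{eq:converse}
\Perr\ge\frac1{240}\exp\Big(-(L-1)E-8\sqrt{n(L-1)}\Big)\qquad\text{for all }L\ge2 .
\end{equation}
The same holds, with another positive constant in place of $1/240$, if the initial laws are centred nondegenerate Gaussians, such as the stationary laws of stable systems.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

The number $E^\star$ is defined by Gaussian computations, and part (a) says that no other noise density gives a smaller exponent. For example, the scalar systems $a$ and $-a$, with $0<|a|<1$, can be separated with error $\mathcal O\big((1+a^2)^{-L/2}\big)$ under Cauchy noise, uniform noise or noise with no logarithmic moment.

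The idea of the proof is that the Chernoff integral $\int p_c^sp_h^{1-s}$ of the two trajectory densities integrates a product of powers of densities, each evaluated at a linear image of the trajectory. It is therefore a Brascamp--Lieb integral. Lieb's theorem reduces it to Gaussian noise whose covariance may change at every step. That reduction alone gives nothing, because rapidly growing covariances hide the dynamics. We show that, once both ends of the trajectory are confined to balls, time-varying covariances are no worse than constant ones up to a constant factor. A renewal argument then removes the confinement with no loss in the exponent.

\begin{corollary}[Minimum sequence length]\label{cor:length}
Suppose $E^\star>0$. For given $f_c,f_h$ and $\epsilon\in(0,1)$, let $L^*(\epsilon)$ be the least length at which some classifier has $\Perr\le\epsilon$ for all initial laws. Then $L^*(\epsilon)\le2+E_s^{-1}\log(C\Omega/\epsilon)$ for every $s\in(0,1)$, and
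\[
\sup_{f_c,f_h}\ \limsup_{\epsilon\to0}\frac{L^*(\epsilon)}{\log(1/\epsilon)}=\frac1{E^\star}.
\]
The supremum is the same over all densities as over Gaussian densities.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:D}.
\end{proof}

\section{Generalization to Unknown Noise}\label{sec:universal}
The score $\Delta\mathcal L$ requires $f_c$ and $f_h$. One property of the true model holds for every noise law: its residual is independent of the current state. We therefore select the model whose residuals appear less dependent on the state.

Let $R=\lceil L^{1/(7n)}\rceil$. Partition $\R^n$ into \emph{cells} by cutting $[-R^2,R^2)^n$ into half-open cubes of side $1/R$ and taking the complement as one further cell. Partition $\R^q$ in the same way, and write $[\cdot]$ for the cell containing a point.

\begin{definition}[Residual dependence score]
For $i\in\{c,h\}$, let $\hat I_i$ be the mutual information of the empirical distribution of the pairs $([x_k],[r_{i,k}])$, $1\le k\le N$. Let $\hat\nu_i$ be the fraction of these $k$ with $\norm{r_{i,k}}>R$. For a constant $\Lambda>0$, the \emph{residual dependence score} is
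\[
\mathcal I_i=\hat I_i+\Lambda\hat\nu_i .
\]
\end{definition}

The penalty is needed because the residuals of a very poor model may all fall in the unbounded cell, where they show no dependence.

\begin{theorem}[Separability under unknown noise]\label{res:universal}
Let Assumptions~\ref{ass:dyn} and~\ref{ass:noise} hold. Fix $s\in(0,1)$ and $\Lambda\ge n(1+E_s)/\min(s,1-s)$, and declare a hallucination when $\mathcal I_h<\mathcal I_c$. For all $f_c,f_h$ and all initial laws,
\begin{equation}\label{eq:universal}
\liminf_{L\to\infty}-\frac1L\log\Perr\ \ge\ E_s,
\end{equation}
and the left-hand side is strictly positive. If $\rho(A_c),\rho(A_h)\le1$, the choice $s=s^\star$ gives the exponent $E^\star$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:E}.
\end{proof}

By Result~\ref{res:main}(c), a classifier that is told both densities, and promised that they are Gaussian, cannot guarantee more than $E^\star$. Thus ignorance of the noise costs nothing in the worst-case exponent.

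\section{Conclusion}
Exponential separability of two linear DSs does not depend on stability, Gaussianity, moments or the noise mean. The best exponent that holds for all noise densities is the intrinsic discriminability $E^\star$, and Gaussian noise is least favourable. This remains the optimal exponent when the noise is unknown. Squared residuals, in contrast, have worst-case exponent zero.

\textbf{Limitations and future directions}: The exponent $E^\star$ is a worst case, and particular noise laws can be easier. For explosive systems we attain every exponent below $E^\star$, and $E^\star$ itself only when the supremum over $s$ is attained. The prefactor in (\ref{eq:main}) is not optimized and can be large in high dimension. Result~\ref{res:universal} is asymptotic, its convergence is not shown to be uniform over densities, and its partition has size exponential in $n$. A practical score with the same guarantee would be useful. Finally, we keep two idealizations of the model in \cite{AW}: the operators are known, and the noise is nondegenerate in all lifted coordinates. Our scores use all of these coordinates.

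\clearpage
\appendix
\section*{Appendices}
We use the following known facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Lieb's theorem} (\cite{Lieb}; see also \cite[Theorem 1.2]{BW}). Let $B_j$ be finitely many surjective linear maps from a Euclidean space onto Euclidean spaces, let $c_j\in(0,1]$, and let $Q$ be a positive semidefinite quadratic form. The supremum of $\int e^{-Q(x)}\prod_jf_j(B_jx)^{c_j}dx$ over probability densities $f_j$ equals its supremum over centred Gaussian densities.
\item \emph{Szeg\H{o}'s theorem} (\cite{WM}). Let $\Phi(\omega)$ be a bounded positive semidefinite matrix function with $\log\det\Phi$ integrable. Let $\mathsf T_p(\Phi)$ be its block Toeplitz matrix with $p$ block rows. Then $p^{-1}\log\det\mathsf T_p(\Phi)\to\avg{\log\det\Phi}$.
\item \emph{Geodesic convexity.} Any two positive definite matrices are joined by a geodesic $X(\theta)=Y^{1/2}e^{\theta H}Y^{1/2}$ with $H$ symmetric, and $\log\det X(\theta)$ is affine. If the $X_j$ are geodesics and the matrices $B_j$ have trivial common kernel, then $\log\det\sum_jB_j^*X_j(\theta)B_j$ is convex in $\theta$. Indeed, the sum has the form $\sum_le^{\theta\lambda_l}v_lv_l^*$, so by the Cauchy--Binet formula its determinant is a nonnegative combination of exponentials.
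\item \emph{Karcher mean} (\cite[Section 6.3]{Bhatia}). For $U_0,\dots,U_{m-1}\succ0$ there is $\bar U\succ0$ with $\sum_k\log(\bar U^{-1/2}U_k\bar U^{-1/2})=0$. Taking traces gives $m\log\det\bar U=\sum_k\log\det U_k$.
\item \emph{Fan's minimax theorem} (\cite{Fan}). Let $\phi:[0,1]\times\mathcal Y\to\R$ be continuous and concave in its first argument. Suppose that for all $y_0,y_1\in\mathcal Y$ and $\theta\in[0,1]$, some $y\in\mathcal Y$ has $\phi(\cdot,y)\le(1-\theta)\phi(\cdot,y_0)+\theta\phi(\cdot,y_1)$. Then $\max_s\inf_y\phi=\inf_y\max_s\phi$.
\item \emph{Levitzki's theorem} (\cite[Chapter 2]{RR}). In a semigroup of nilpotent $q\times q$ matrices, every product of $q$ elements is zero.
\end{enumerate}

\section{Proof of Proposition~\ref{prop:E}}\label{app:A}
\textbf{(a)} By Jensen's formula, $\chi_i:=\avg{\log|\det W_i|}$ equals $\sum_\lambda\log^+|\lambda|$, summed over the eigenvalues of $F_i$. The function $\log\det\Phi_s$ is concave in $s$ and bounded above. It is bounded below by
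\[
s\log\det(W_c^*UW_c)+t\log\det(W_h^*VW_h),
\]
in which both logarithms are integrable. Hence $\mathcal C_s$ is concave, it is continuous by dominated convergence, and
\begin{equation}\label{eq:mahler}
\mathcal C_s(U,V)\ge s\chi_c+t\chi_h\ge0,
\end{equation}
with equality in the first inequality at $s=0$ and $s=1$. Geodesic convexity follows from (F3), applied at almost every $\omega$.

Now (F5) gives $\max_{[0,1]}E_s=\inf_{U,V}\max_s\mathcal C_s<\infty$. Since $E_s$ is concave, its maximum on $[0,1]$ equals its supremum on $(0,1)$. If both spectral radii are at most one, then $E_0=E_1=0$, so the maximum is attained at an interior point.

\textbf{(b)} Suppose the stated conditions hold. By rescaling the blocks we find invertible matrices $G_l$ such that $G_lF_cG_l^{-1}$ and $G_lF_hG_l^{-1}$ converge to the same block diagonal matrix $F_0$, with $\rho(F_0)\le1$. Take $U=V=G_l^\top G_l$. The reverse Fatou lemma gives $E_s\le\avg{\log|\det(I-e^{\mathrm i\omega}F_0)|}=0$ for every $s$.

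Conversely, suppose $E_{1/2}=0$. By (\ref{eq:mahler}), both spectral radii are at most one. Put $X_j=(F_c-F_h)F_c^j$ and
\[
H(\zeta)=(I-\zeta F_h)(I-\zeta F_c)^{-1}=I+\sum_{j\ge0}\zeta^{j+1}X_j,\qquad M(\zeta)=V^{1/2}H(\zeta)U^{-1/2},
\]
where the series converges for $|\zeta|<1$. Let $\sigma_j(\omega)$ be the singular values of $M(e^{\mathrm i\omega})$. We have $\Phi_{1/2}=\frac12W_c^*U^{1/2}(I+M^*M)U^{1/2}W_c$ and $\chi_c=\chi_h=0$, so
\[
\mathcal C_{1/2}(U,V)=\frac12\sum_{j=1}^q\avg{\log\cosh\log\sigma_j}.
\]
Along a minimizing sequence, Jensen's inequality therefore gives $\avg{|\log\sigma_j|}\to0$ for each $j$.

Each of $M$ and $M^{-1}$ is a matrix polynomial divided by a scalar polynomial with no zeros in the open unit disc. By subharmonicity, $\log\norm{M^{\pm1}}$ is at most the Poisson integral of its boundary values. Hence $\norm{M(\zeta)^{\pm1}}\le1+o(1)$ uniformly on $|\zeta|\le1/2$. The same bound follows for $M(0)^{-1}M(\zeta)=U^{1/2}H(\zeta)U^{-1/2}$. Parseval's identity on $|\zeta|=1/2$ yields
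\[
q+\sum_{j\ge0}4^{-j-1}\norm{U^{1/2}X_jU^{-1/2}}_F^2\le q+o(1).
\]
Traces are invariant under conjugation, so every nonempty product of the $X_j$ has trace zero. This applies to all powers of such a product, which is therefore nilpotent.

Let $\mathcal V_l$ be the common kernel of all products of $l$ of the $X_j$. By (F6),
\[
\{0\}=\mathcal V_0\subseteq\mathcal V_1\subseteq\dots\subseteq\mathcal V_q=\R^q .
\]
Each $\mathcal V_l$ is invariant under $F_c$, because $X_jF_c=X_{j+1}$. Also $(F_c-F_h)\mathcal V_l\subseteq\mathcal V_{l-1}$. A basis adapted to this chain gives the required triangular forms. In this case $F_c$ and $F_h$ have the same characteristic polynomial, and so do $A_c$ and $A_h$, which agree on $\mathcal N$.

\textbf{(c)} Let $\varphi(\theta)=\mathcal C_\theta(1,1)$. For scalars $u,v>0$ and $\theta=su/(su+tv)$,
\[
\mathcal C_s(u,v)=\varphi(\theta)+\frac12\log\frac{su+tv}{u^sv^t}\ge\varphi(\theta).
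\]
As $s$ ranges over $[0,1]$, so does $\theta$. Thus (a) gives $E^\star=\max_{[0,1]}\varphi$. By Jensen's formula,
\[
\varphi(\theta)=\log\frac{\sqrt{p_-}+\sqrt{p_+}}2,\qquad p_\pm=\theta(1\pm a)^2+(1-\theta)(1\pm b)^2 .
\]
With $\bar a=(a+b)/2$, the point $(p_-,p_+)$ moves on the line $(1+\bar a)p_-+(1-\bar a)p_+=2(1-ab)$. By Cauchy--Schwarz, the maximum of $(\sqrt{p_-}+\sqrt{p_+})^2$ on the nonnegative part of this line is $4(1-ab)/(1-\bar a^2)$. It is attained with $\theta\in[0,1]$, since $\varphi$ is concave and $\varphi(0)=\varphi(1)=0$. Hence $E^\star=\frac12\log\frac{1-ab}{1-\bar a^2}$, which is (\ref{eq:scalar}).\qed

\section{Proof of the limitation of squared residuals}\label{app:B}
Under $\Hc$,
\[
S_h-S_c=\sum_{k=1}^N\big(\norm{P\Delta z_k}^2+2\xi_k^\top P^\top P\Delta z_k\big)=Y+2\xi_N^\top v,
\]
where $v=P^\top P\Delta z_N$ and the pair $(Y,v)$ is independent of $\xi_N$. Stability and finite variance give $\E|Y|\le C_1N$, so $|Y|\le4C_1N$ with probability at least $3/4$.

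We have $z_N=A_cz_{N-1}+\xi_{N-1}$ and $P\Delta\neq0$, and the one-dimensional marginals of $\xi_{N-1}$ have bounded densities. So there is $c_1>0$, independent of $N$, such that $\norm v\ge c_1$ with probability at least $3/4$.

On the intersection of these two events, $S_h<S_c$ as soon as $\xi_N^\top v/\norm v<-2C_1N/c_1$. This has conditional probability at least $c_2N^{-\nu}$. Thus $\Prob(\Delta\mathcal E<0\mid\Hc)\ge cL^{-\nu}$, which settles the case $\eta\ge0$. By symmetry $\Prob(\Delta\mathcal E>0\mid\Hh)\ge cL^{-\nu}$, which settles the case $\eta\le0$.\qed

\section{Proof of distribution-free dynamical separability}\label{app:C}
In Sections~\ref{app:C1}--\ref{app:C3}, $s\in(0,1)$ is fixed, and $C$ denotes constants that depend only on $(A_c,A_h,s)$.

\subsection{A Brascamp--Lieb inequality along a trajectory}\label{app:C1}
\begin{lemma}\label{lem:BL}
Let $m\ge2$, let $f_k,g_k$ $(1\le k<m)$ be probability densities on $\R^q$, and let $\mathcal B,\mathcal B'\subset\R^q$ be balls of radius $R$. Then
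\[
\int_{x_1\in\mathcal B,\ x_m\in\mathcal B'}\ \prod_{k=1}^{m-1}f_k(x_{k+1}-F_cx_k)^s\,g_k(x_{k+1}-F_hx_k)^t\,dx_1\cdots dx_m\le CR^qe^{-mE_s}.
\]
\end{lemma}
\begin{proof}
\emph{Reduction to Gaussians.} Translating $x_1$ and $x_m$ only translates some of the densities. Dilating all variables by $R$ and renormalizing the densities produces the factor $R^{qm}R^{-q(m-1)}=R^q$. We may therefore take both balls to be the centred unit ball. The indicator of the domain is then at most $Ce^{-Q_0/2}$, where
\[
Q_0=\norm{x_1}^2+s\norm{F_cx_m}^2+t\norm{F_hx_m}^2 .
\]
By (F1), it suffices to bound the integral against $e^{-Q_0/2}$ when $f_k$ and $g_k$ are centred Gaussians, with arbitrary precisions $U_k$ and $V_k$. That integral equals
\[
(2\pi)^{q/2}(\det K)^{-1/2}\prod_{k=1}^{m-1}(\det U_k)^{s/2}(\det V_k)^{t/2},
\]
where $K$ is the matrix of the quadratic form
\[
Q_0+\sum_{k=1}^{m-1}\big(s\norm{x_{k+1}-F_cx_k}_{U_k}^2+t\norm{x_{k+1}-F_hx_k}_{V_k}^2\big).
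\]
It remains to prove
\begin{equation}\label{eq:detK}
\log\det K\ge2mE_s+\sum_{k=1}^{m-1}\big(s\log\det U_k+t\log\det V_k\big).
\end{equation}

\emph{Averaging over time shifts.} Put $U_0=V_0=I$ and extend both sequences with period $m$. Let $\bar U,\bar V$ be their Karcher means over one period. Let $U_k(\theta)$ and $V_k(\theta)$ be the geodesics from $\bar U,\bar V$ at $\theta=0$ to $U_k,V_k$ at $\theta=1$. By (F4), the derivatives $U_k'(0)$ sum to zero over a period, and so do the $V_k'(0)$.

For a large integer $p$ and $0\le j<m$, let $h_j(\theta)$ be the log-determinant of the positive definite form
\[
\sum_{k=0}^p\Big(s\norm{x_{k+1}-F_cx_k}^2_{U_{k+j}(\theta)}+t\norm{x_{k+1}-F_hx_k}^2_{V_{k+j}(\theta)}\Big)
\]
in the variables $x_1,\dots,x_p$, where $x_0=x_{p+1}=0$. At $\theta=0$ its matrix is $\mathsf T_p(\Phi_s)$ for every $j$, with $\Phi_s$ built from $(\bar U,\bar V)$. The derivatives of the $m$ matrices at $\theta=0$ sum to zero, so $\sum_jh_j'(0)=0$. Each $h_j$ is convex by (F3), and hence
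\begin{equation}\label{eq:shift}
\frac1m\sum_{j=0}^{m-1}h_j(1)\ge\log\det\mathsf T_p(\Phi_s).
\end{equation}

\emph{Cutting into periods.} At $\theta=1$, split the variables between $x_k$ and $x_{k+1}$ whenever $k+j\equiv0\pmod m$. Since $U_0=V_0=I$, every complete diagonal block equals $K$. There are at most two incomplete blocks, and they belong to a finite list that does not depend on $p$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). Thus $h_j(1)\le(p/m)\log\det K+\mathcal O(1)$ as $p\to\infty$.

Dividing (\ref{eq:shift}) by $p$ and applying (F2), we obtain
\[
\frac1m\log\det K\ge\avg{\log\det\Phi_s}\ge2E_s+s\log\det\bar U+t\log\det\bar V .
\]
By the determinant identity in (F4), this is (\ref{eq:detK}).
\end{proof}

\subsection{Removing the constraints on the endpoints}
For densities $f,g$ on $\R^n$, define an operator on bounded measurable functions on $\R^q$ by
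\begin{equation}\label{eq:T}
(Tv)(x)=\int_{\R^n}f(r-Dx)^s\,g(r)^t\,v(F_hx+\Pi r)\,dr .
\end{equation}
This operator is positive, so its norm for the supremum norm is $\norm T=\sup_xT\one(x)$. H\"older's inequality gives $\norm T\le1$.

\begin{lemma}\label{lem:T}
Define $\tau$ by $3n\tau^s=\frac14e^{-nE_s}$. For all densities $f,g$ and all $N\ge0$,
\[
\norm{T^N}\le C\,\Omega_\tau(f)\,e^{-NE_s}.
\]
Moreover, $\norm{T^2}\le\vartheta$ for some $\vartheta=\vartheta(\Delta,f,s)\in(0,1)$. Neither bound depends on $g$.
\end{lemma}
\begin{proof}
Take $M,R,\mu$ such that $\mathcal G=\{\xi:\norm{\xi-\mu}\le R,\ f(\xi)\le M\}$ has $f$-mass at least $1-\tau$. Since $\tau\le1/12$, we have $MR^n\ge2^{-n-1}$. Tile $\R^n$ by a grid of half-open cubes of side $R$. Call a cube \emph{heavy} if its $g$-mass is at least $\kappa=3^{-n}\tau^{s/t}$. There are at most $1/\kappa$ heavy cubes. Call a step $(x,r)$ \emph{regular} if
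\[
r-Dx\in\mathcal G,\qquad g(r)\le M/\tau,\qquad r\text{ lies in a heavy cube}.
\]
Write $T=T_0+T_1$, where $T_0$ integrates over regular steps and $T_1$ over the others.

\emph{Irregular steps have small weight.} By H\"older's inequality, the region $r-Dx\notin\mathcal G$ contributes at most $\tau^s$ to $T_1\one(x)$. Where $r-Dx\in\mathcal G$ and $g(r)>M/\tau$, the integrand is at most $\tau^sg(r)$, so this region also contributes at most $\tau^s$. Finally, $Dx+\mathcal G$ meets at most $3^n$ cubes, and those that are not heavy contribute at most $(3^n\kappa)^t=\tau^s$. Therefore
\begin{equation}\label{eq:irregular}
\norm{T_1}\le3\tau^s\le\tfrac14e^{-E_s},\qquad\norm{T^n-T_0^n}\le3n\tau^s=\tfrac14e^{-nE_s}.
\end{equation}

\emph{One regular step spreads the state over a ball.} On regular steps $f(r-Dx)^sg(r)^t\le M/\tau$, and the next state is $F_cx+\Pi(r-Dx)$. Hence, for $v\ge0$,
\begin{equation}\label{eq:start}
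T_0v(x)\le\frac M\tau(2R)^{n-q}\int_{\mathcal B(x)}v(y)\,dy,
\end{equation}
where $\mathcal B(x)$ is the ball of radius $R$ centred at $F_cx+\Pi\mu$.

\emph{A run of $n$ regular steps locates the state.} Consider two paths of $n$ regular steps whose residuals $r_1,\dots,r_n$ visit the same sequence of cubes. Put $\xi_j=r_j-Dx_j$, and mark differences between the two paths by tildes. Then
\[
\norm{\tilde\xi_j}\le2R,\quad\norm{\tilde r_j}\le\sqrt nR,\quad\tilde x_{j+1}=F_c\tilde x_j+\Pi\tilde\xi_j,\quad D\tilde x_j=\tilde r_j-\tilde\xi_j .
\]
It follows that $\norm{DF_c^j\tilde x_1}\le CR$ for $0\le j<n$. By (\ref{eq:obs}), $\norm{\tilde x_1}\le CR$. There are at most $\kappa^{-n}$ sequences of heavy cubes, so
\begin{equation}\label{eq:end}
T_0^n\one\le\one_{\mathcal X},\quad\text{where $\mathcal X$ is a union of at most $C$ balls of radius $R$.}
\end{equation}

\emph{Renewal inequality.} Let $\bar f,\bar g$ be the densities of the images of $f,g$ under $\Pi$. H\"older's inequality along the fibres of $\Pi$ gives, for $v\ge0$,
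\[
Tv(x)\le\int_{\R^q}\bar f(y-F_cx)^s\,\bar g(y-F_hx)^t\,v(y)\,dy .
\]
Let $N\ge n+2$. Combining this with (\ref{eq:start}), (\ref{eq:end}) and Lemma~\ref{lem:BL} for $m=N-n$ gives
\[
\norm{T_0T^{N-n-1}T_0^n}\le CMR^ne^{-NE_s}.
\]
Now decompose
\[
T^N=T_1T^{N-1}+T_0T^{N-n-1}(T^n-T_0^n)+T_0T^{N-n-1}T_0^n .
\]
By positivity, $\norm{T_0T^{N-n-1}}\le\norm{T^{N-n}}$. By (\ref{eq:irregular}), the numbers $\beta_N=e^{NE_s}\norm{T^N}$ therefore satisfy
\[
\beta_N\le\tfrac14\beta_{N-1}+\tfrac14\beta_{N-n}+CMR^n\qquad(N\ge n+2).
\]
For $N\le n+1$ we have $\beta_N\le e^{(n+1)E_s}\le CMR^n$. By induction, $\beta_N\le2CMR^n$ for all $N$. Taking the infimum over $M,R,\mu$ proves the first claim.

\emph{Two-step contraction.} Let $p$ be the density of $(\xi_1,\xi_2+\Delta\xi_1)$, where $\xi_1,\xi_2$ are independent with density $f$. After a translation, $T^2\one(x)=\int p^s\tilde p^{\,t}$ for some product density $\tilde p$. The elementary inequality $sa+tb-a^sb^t\ge\min(s,t)(\sqrt a-\sqrt b)^2$ gives
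\[
1-\int p^s\tilde p^{\,t}\ge\min(s,t)\int\big(\sqrt p-\sqrt{\tilde p}\big)^2 .
\]
If the supremum of $\int p^s\tilde p^{\,t}$ over product densities were $1$, then $p$ would be an $L^1$ limit of product densities, and hence a product density. The conditional density $f(\cdot-\Delta\xi_1)$ would not depend on $\xi_1$, so $\Delta\xi_1$ would be almost surely constant. This is impossible, since $\Delta\ne0$ and $\xi_1$ has a density.
\end{proof}

\subsection{The upper bounds (a) and (b)}\label{app:C3}
Let $p_i=\prod_kf_i(r_{i,k})$ be the density of $(z_2,\dots,z_L)$ given $z_1$ under $\mathcal H_i$. Take $(f,g)=(f_c,f_h)$ in (\ref{eq:T}). By (\ref{eq:reduced}), $\int p_c^sp_h^t=T^N\one(\Pi z_1)$. Therefore
\[
\int_{p_c<e^\eta p_h}p_c\le e^{t\eta}\norm{T^N},\qquad\int_{p_c\ge e^\eta p_h}p_h\le e^{-s\eta}\norm{T^N}.
\]
Apply Lemma~\ref{lem:T} and average over $z_1$. This proves (b), and it proves (a) with $\Omega_\tau(f_c)$ in place of $\Omega$.

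Exchanging $(c,s)$ with $(h,t)$ leaves $\mathcal N$, $E_s$ and $\int p_c^sp_h^t$ unchanged, and gives the bound with the roughness of $f_h$. Since $\Omega_\tau$ is nonincreasing in $\tau$, the smaller of the two values of $\tau$ works for both. The last assertion of (a) follows from Proposition~\ref{prop:E}(a), because $\rho(F_i)\le\rho(A_i)$.

\subsection{The lower bound (c)}
\emph{Choice of noise.} By Proposition~\ref{prop:E}(a), there are $U,V$ with $\max_s\mathcal C_s(U,V)<E$. As $\alpha\downarrow0$, the function $\avg{\log\det(\Phi_s+\alpha I)}$ decreases to $\avg{\log\det\Phi_s}$. The convergence is uniform on $[0,1]$ by Dini's theorem. Fix $\alpha>0$ such that
\begin{equation}\label{eq:alpha}
\avg{\log\det(\Phi_s+\alpha I)}-s\log\det U-t\log\det V\le2E\qquad\text{for all }s\in[0,1].
\end{equation}
Let $\Pi\xi_k$ be centred Gaussian, with precision $U$ under $\Hc$ and $V$ under $\Hh$. Under both hypotheses, let the component of $\xi_k$ in $\mathcal N$ be an independent centred Gaussian with covariance $\sigma^2I$, where $\sigma^2=\norm D^2/\alpha$.

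\emph{The Chernoff integral.} Let $\psi(s)=-\log\int p_c^sp_h^t=-\log T^N\one(0)$. Integrating out the $\mathcal N$-component in (\ref{eq:T}) gives a factor of at least $\exp(-st\norm{Dx}^2/(2\sigma^2))\ge e^{-\alpha\norm x^2/2}$. Hence
\[
\psi(s)\le\tfrac12\log\det K_N-\tfrac N2(s\log\det U+t\log\det V),
\]
where $K_N$ is the matrix of the form
\[
\sum_{k=1}^N\big(s\norm{x_{k+1}-F_cx_k}_U^2+t\norm{x_{k+1}-F_hx_k}_V^2+\alpha\norm{x_k}^2\big)
\]
in $x_2,\dots,x_{N+1}$, with $x_1=0$.

The diagonal block of $K_{N+N'}$ on its last $N'$ vector variables is $K_{N'}$. The corresponding Schur complement is obtained by minimizing over those variables, so it dominates $K_N$. Thus $\det K_{N+N'}\ge\det K_N\det K_{N'}$. Also $K_p\preceq\mathsf T_p(\Phi_s+\alpha I)$ for every $p$. It follows that $(\det K_N)^j\le\det\mathsf T_{jN}(\Phi_s+\alpha I)$. Letting $j\to\infty$ and using (F2) and (\ref{eq:alpha}) gives
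\[
\psi(s)\le NE\qquad\text{for all }s\in(0,1)\text{ and }N\ge1 .
\]

\emph{From the Chernoff integral to the error.} We use the tilting method of \cite{SGB}. If $p_c=p_h$, the error is $1/2$. Otherwise $\psi$ vanishes at $0$ and $1$ and is positive between them, so it has an interior maximizer $s$. For this $s$, the variable $\ell=\log(p_c/p_h)$ has mean zero under the Gaussian law $\mathbb Q$ with density $e^{\psi(s)}p_c^sp_h^t$. Every classifier satisfies
\begin{equation}\label{eq:tilt}
2\Perr\ge\int\min(p_c,p_h)=e^{-\psi(s)}\,\E_{\mathbb Q}\min(e^{t\ell},e^{-s\ell}).
\end{equation}
By symmetry we may assume $s\le t$. Choose coordinates $\gamma_1,\dots,\gamma_{nN}$ in which $\mathbb Q$ is standard and $p_c,p_h$ have diagonal precisions $(u_j),(v_j)$. Then $su_j+tv_j=1$, and
\[
\ell=\sum_ja_j(\gamma_j^2-1),\qquad|a_j|=\frac{|u_j-v_j|}2\le\frac1{2s}.
\]
Thus $\varsigma^2:=\E_{\mathbb Q}\ell^2=2\sum_ja_j^2\le nN/(2s^2)$ and $\E_{\mathbb Q}\ell^4=3\varsigma^4+48\sum_ja_j^4\le15\varsigma^4$.

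H\"older's inequality gives $\E_{\mathbb Q}\ell_+=\frac12\E_{\mathbb Q}|\ell|\ge\varsigma/(2\sqrt{15})$. By Cauchy--Schwarz, $\mathbb Q(\ell>0)\ge1/60$. By Chebyshev's inequality,
\[
\mathbb Q(0<\ell\le11\varsigma)\ge\tfrac1{60}-\tfrac1{121}\ge\tfrac1{120}.
\]
On this event the minimum in (\ref{eq:tilt}) is at least $e^{-11s\varsigma}\ge e^{-8\sqrt{nN}}$. This proves (\ref{eq:converse}).

\emph{Gaussian initial laws.} Let the initial densities $\pi_c,\pi_h$ be centred nondegenerate Gaussians. Write $p_c^sp_h^t$ as a constant times $e^{-Q(z_1,\dots,z_L)}$, with $Q$ a quadratic form. Completing the square gives
\[
T^N\one(\Pi z_1)=T^N\one(0)\,e^{-\min_{z_2,\dots,z_L}Q}\ge T^N\one(0)\,e^{-Q(z_1,0,\dots,0)}\ge T^N\one(0)\,e^{-C'\norm{z_1}^2},
\]
with $C'$ independent of $s$ and $N$. Since $\pi_c^s\pi_h^t\ge\min(\pi_c,\pi_h)$, the Chernoff integral of the whole trajectory is at least a positive constant times $e^{-NE}$, uniformly in $s$ and $N$. The tilting argument now applies in dimension $nL$, and $\sqrt{nL}\le\sqrt{nN}+\sqrt n$.\qed

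\section{Proof of Corollary~\ref{cor:length}}\label{app:D}
The function $E_s$ is concave and nonnegative, so $E^\star>0$ implies $E_s>0$ on $(0,1)$. Lemma~\ref{lem:T} with $N=0$ shows that $C\Omega\ge1$. The first claim follows from (\ref{eq:main}) with $\eta=0$ and $N=\lceil E_s^{-1}\log(C\Omega/\epsilon)\rceil$. Letting $\epsilon\to0$ and then optimizing over $s$ bounds the limit superior by $1/E^\star$ for every pair of densities.

For each $E>E^\star$, the Gaussian pair in (\ref{eq:converse}) has $\liminf_{\epsilon\to0}L^*(\epsilon)/\log(1/\epsilon)\ge1/E$. Letting $E\downarrow E^\star$ completes the proof.\qed

\section{Proof of separability under unknown noise}\label{app:E}
By the symmetry $(c,s)\leftrightarrow(h,t)$, it suffices to bound $\Prob(\mathcal I_h\le\mathcal I_c)$ under $\Hc$, where $r_{c,k}=\xi_k$. Put $f=f_c$, and write $T_g$ for the operator (\ref{eq:T}).

Let $E=E_s$ if $E_s>0$, and let $E=\min\{1,-\frac12\log\vartheta\}$ otherwise. In both cases $E>0$ and $t\Lambda\ge nE$. By Lemma~\ref{lem:T}, there is $C_f<\infty$ with
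\begin{equation}\label{eq:uniform}
\norm{T_g^m}\le C_fe^{-mE}\qquad\text{for all $m$ and all densities $g$.}
\end{equation}
By monotonicity, this also holds for nonnegative $g$ with $\int g\le1$. We show that the error exponent is at least $E$, which proves both claims of the result.

Fix $\epsilon\in(0,E/5)$, and put $E'=E-2\epsilon$ and $y=E-3\epsilon$. Below, $o(1)$ refers to $L\to\infty$. These terms may depend on $f,\epsilon,s,\Lambda$ and the operators, and are uniform in everything else. Each partition has at most $J=(2R^3)^n+1$ cells, and $J^2\log L=o(L)$.

\textbf{Step 1: a bounded potential.} We use a test function in the manner of Donsker and Varadhan \cite{DV}. Let $\lambda=e^{-(E-\epsilon)}$, fix $m\ge1$ with $C_f\le e^{m\epsilon}$, and define
\[
u_g=\sum_{j=0}^{m-1}\lambda^{-j}T_g^j\one .
\]
By (\ref{eq:uniform}), $\lambda^{-m}T_g^m\one\le\one$. Therefore
\[
T_gu_g\le\lambda u_g,\qquad1\le u_g\le B:=m\lambda^{-m}.
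\]
For $0\le v\le1$, the inequality $|a^s-b^s|\le|a-b|^s$ and H\"older's inequality give
\[
|T_gv(x+w)-T_gv(x)|\le\norm{f-f(\cdot-Dw)}_1^s+\sup_{x'}|v(x'+F_hw)-v(x')| .
\]
Translations are continuous in $L^1$. By induction on $j$, the functions $u_g$ therefore have a common modulus of uniform continuity.

\textbf{Step 2: passing to cells.} Let $\pi$ be any probability vector on the cells of $\R^n$. Let $g$ equal $R^n\pi(b)$ on each bounded cell $b$ and zero elsewhere, and write $u=u_g$.

Call a cell $a$ of $\R^q$ \emph{inner} if it lies in $[-R^{3/2},R^{3/2}]^q$. Let $x_a$ and $r_b$ denote the centres of bounded cells. For inner $a$, put
\[
u(a)=u(x_a),\qquad u(a,b)=u(F_hx_a+\Pi r_b),
\]
with $u(a,b)=1$ when $b$ is the unbounded cell. Let $p_x(b)=\Prob(\xi_1+Dx\in b)$ and $p_a=p_{x_a}$.

For large $L$, if $x$ lies in an inner cell and $\norm\xi\le R$, then $\xi+Dx$ lies in a bounded cell. So $p_a$ gives mass $o(1)$ to the unbounded cell. On the union of the bounded cells, the step function $R^np_a([r])$ differs from $f(r-Dx_a)$ in $L^1$ by at most
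\[
2^n\sup_{\norm w_\infty\le1/R}\norm{f-f(\cdot-w)}_1=o(1).
\]
Together with H\"older's inequality and the uniform continuity of $u$, this gives
\begin{equation}\label{eq:cells}
\sum_bp_a(b)^s\pi(b)^tu(a,b)\le T_gu(x_a)+o(1)\le\lambda u(a)+o(1).
\end{equation}

Fix $\kappa>0$ with $B\kappa^s<\lambda(e^\epsilon-1)$, and note that $\lambda e^\epsilon=e^{-E'}$. Define $G(a,b)=\kappa+p_a(b)/\pi(b)$, with $G(a,b)=\infty$ if $\pi(b)=0$. For all large $L$, all $\pi$, all inner $a$ and all $x\in a$, we claim that
\begin{align}
\sum_{b:\,\pi(b)>0}\pi(b)\,G(a,b)^s\,u(a,b)&\le e^{-E'}u(a),\label{eq:gibbs}\\
\sum_bp_x(b)\,G(a,b)^{-t}\,u(a,b)&\le e^{-E'}u(a).\label{eq:super}
\end{align}
The first inequality follows from (\ref{eq:cells}) and $\pi G^s\le\kappa^s\pi+p_a^s\pi^t$. For the second, $G^{-t}u\le B\kappa^{-t}$ and $\sum_b|p_x(b)-p_a(b)|=o(1)$, so replacing $p_x$ by $p_a$ costs $o(1)$. We then use $p_aG^{-t}\le p_a^s\pi^t$ and (\ref{eq:cells}).

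\textbf{Step 3: a family of supermartingales.} Let $\mathcal W_j=[-\Gamma^jR,\Gamma^jR)^q$. We choose the integer $\Gamma\ge2$, depending only on the operators, so large that:
\begin{enumerate}[label=(W\arabic*),leftmargin=*]
\item if $\norm{r_{c,l}}\le R$ and $\norm{r_{h,l}}\le R$ for $k\le l<k+n$, then $x_k\in\mathcal W_1$;
\item if $x_k\in\mathcal W_j$ and $\norm{\xi_k}\le R$, then $x_{k+1}\in\mathcal W_{j+1}$.
\end{enumerate}
Property (W1) follows from (\ref{eq:reduced}) and (\ref{eq:obs}), as in the derivation of (\ref{eq:end}). Property (W2) follows from (\ref{eq:reduced}). For $1\le j\le j_R:=\lfloor\log_\Gamma\sqrt R\rfloor$, the set $\mathcal W_j$ is a union of inner cells. Note that $j_R\to\infty$.

Write $a_k=[x_k]$, $b_k=[r_{h,k}]$ and $\mathcal K_j=\{k\le N:x_k\in\mathcal W_j\}$. For fixed $\pi$ and $j\le j_R$, let
\[
Z_{\pi,j}=\prod_{k\in\mathcal K_j}e^{E'}G(a_k,b_k)^{-t}\,\frac{u(a_k,b_k)}{u(a_k)} .
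\]
Given $z_1,\dots,z_k$, the cell $b_k$ has law $p_{x_k}$. Hence (\ref{eq:super}) and successive conditioning give $\E Z_{\pi,j}\le1$.

There are at most $L^J$ vectors $\pi$ whose entries are multiples of $1/N$. Let $\mathcal A$ be the event that $Z_{\pi,j}\le e^{Ny}$ for all these $\pi$ and all $j\le j_R$. By Markov's inequality and a union bound,
\begin{equation}\label{eq:A}
\Prob(\mathcal A^c)\le j_RL^Je^{-Ny}.
\end{equation}

\textbf{Step 4: the wrong model has a large score.} Fix $\nu_0>0$ with $(nE+2\log B+\Lambda)\nu_0\le\epsilon/2$. We show that, for large $L$,
\begin{equation}\label{eq:wrong}
\mathcal I_h\ge y\quad\text{on }\mathcal A\cap\{\hat\nu_c\le\nu_0\}.
\end{equation}
Take $\pi$ to be the empirical distribution of $b_1,\dots,b_N$. If $w\ge0$ and $\sum_{b:\pi(b)>0}\pi(b)w(a,b)\le1$ for every $a$, then Gibbs' inequality gives $N\hat I_h\ge\sum_k\log w(a_k,b_k)$. By (\ref{eq:gibbs}), we may take
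\[
w(a,b)=e^{E'}G(a,b)^s\,\frac{u(a,b)}{u(a)}\quad\text{for }a\subset\mathcal W_j,
\]
and $w=1$ for all other $a$. Multiply the resulting inequality by $t$ and add $s\log Z_{\pi,j}$. The terms $\log G(a_k,b_k)$ are finite and cancel. On $\mathcal A$ we obtain, for every $j\le j_R$,
\begin{equation}\label{eq:cancel}
tN\hat I_h+sNy\ge E'|\mathcal K_j|+Y_j,\qquad Y_j=\sum_{k\in\mathcal K_j}\log\frac{u(a_k,b_k)}{u(a_k)} .
\end{equation}
By (W1), $|\mathcal K_j|\ge N-nN(\hat\nu_c+\hat\nu_h)-n$.

We next choose $j$ so that $Y_j$ nearly telescopes. By (W2), a step with $\norm{\xi_k}\le R$ exits at most one of the sets $\mathcal W_j$. Hence some $\mathcal W_j$ with $j\le j_R$ is exited at most $N/j_R+N\hat\nu_c$ times. For this $j$, the set $\mathcal K_j$ consists of at most $1+N/j_R+N\hat\nu_c$ runs of consecutive integers.

For $k\in\mathcal K_j$ we have $\log u(a_k)=\log u(x_k)+o(1)$. If $\norm{\xi_k}\le R$, then $b_k$ is bounded and $\log u(a_k,b_k)=\log u(x_{k+1})+o(1)$. Otherwise $\log u(a_k,b_k)\ge\log u(x_{k+1})-\log B$. The sum of $\log u(x_{k+1})-\log u(x_k)$ over a run is at least $-\log B$. Therefore
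\[
Y_j\ge-N\big(2\hat\nu_c\log B+o(1)\big).
\]
Substituting in (\ref{eq:cancel}) and using $t\Lambda\ge nE$, we get
\[
t\mathcal I_h+sy\ge E'-(nE+2\log B)\hat\nu_c-o(1)\ge E'-\epsilon=y .
\]
Since $s+t=1$, this proves (\ref{eq:wrong}).

\textbf{Step 5: the true model has a small score.} Let $p$ be the law of $[\xi_1]$, and let $\hat Q$ be the empirical conditional law of $[\xi_k]$ given $a_k$. By Gibbs' inequality for the empirical marginal of the $[\xi_k]$,
\[
N\hat I_c\le\sum_{k=1}^N\log\frac{\hat Q([\xi_k]\mid a_k)}{p([\xi_k])}.
\]
For a fixed stochastic matrix $Q$, the product $\prod_kQ([\xi_k]\mid a_k)/p([\xi_k])$ has expectation at most one, because $\xi_k$ is independent of $z_1,\dots,z_k$. The matrix $\hat Q$, completed by $p$ on unvisited cells, takes at most $L^{J^2}$ values. Hence
\begin{equation}\label{eq:true}
\Prob(\hat I_c\ge y-\epsilon)\le L^{J^2}e^{-N(y-\epsilon)}.
\end{equation}

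On $\mathcal A\cap\{\hat\nu_c\le\nu_0\}$, the event $\mathcal I_h\le\mathcal I_c$ and (\ref{eq:wrong}) force $\hat I_c\ge y-\Lambda\nu_0\ge y-\epsilon$. Combining (\ref{eq:A}), (\ref{eq:true}) and a union bound for $\{\hat\nu_c>\nu_0\}$ gives
\[
\Prob(\mathcal I_h\le\mathcal I_c)\le j_RL^Je^{-Ny}+L^{J^2}e^{-N(y-\epsilon)}+2^N\,\Prob(\norm{\xi_1}>R)^{\nu_0N}.
\]
The last term decays faster than any exponential, because $R\to\infty$. The right-hand side is therefore at most $e^{-N(E-4\epsilon)+o(N)}$, whatever the law of $z_1$. Letting $\epsilon\downarrow0$ proves (\ref{eq:universal}) and the strict positivity of the exponent.\qed

\end{document}
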